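# The Number of Broadcasts Needed to Learn the Sum Capacity of Many-User MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed methods for maximizing the sum rate of a Gaussian multiple-input, multiple-output (MIMO) uplink alternate between sampling at the receiver and a broadcast to the users. Exponential learning has been reported to need only a few such iterations, even with many users. We study how far this can hold in the worst case, when users know their own channels, send Gaussian symbols and have bounded total signal-to-noise ratio. With a fixed number $m\ge3$ of receive antennas, $T$ samples and $R$ broadcasts, every protocol misses the sum capacity by $\Omega(T^{-1+(1-1/(m-1))^R})$ on some network of $O(T)$ two-antenna users. For any number of users with at most $\nu$ antennas each, we attain a gap of the same form, with $12m\nu+2$ in place of $m-1$ and one more broadcast. For bounded $\nu$, the optimal rate $1/T$ therefore takes $\Theta(m\log\log T)$ broadcasts as $T\to\infty$. For parallel channels, and for $m=2$, one broadcast attains this rate up to logarithmic factors. All bounds hold with constant probability.

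**Key-words:** Distributed optimization; lower bounds; multiple access channels; MIMO; feedback rounds; delays.

## 1 Introduction

The throughput of a multi-antenna uplink depends on how its users spread their power over their antennas [1]. The best choice solves a concave semidefinite program [2], but the data of this program are scattered: each user knows its own channel, while the receiver observes only a noisy superposition of all signals. The users must therefore learn their covariance matrices from what the receiver measures and broadcasts.

Building on matrix exponential learning [3], Coucheney, Gaujal and Mertikopoulos [4] proposed a method in which the receiver estimates the inverse covariance of its signal from samples and broadcasts it at each iteration. They prove convergence to an approximate optimum under bounded errors and bounded delays. They also report, from simulations, that a few iterations suffice even for large numbers of users. Later work gave guarantees for related methods: $O(K/\varepsilon^2)$ iterations for accuracy $\varepsilon$ with $K$ users [5], a $1/n$ rate after $n$ iterations under a strong stability condition [6], and $\mathrm{poly}(K)/\varepsilon^2$ iterations with scalar feedback [7]. These results leave open whether *some* method can make full use of its samples within a bounded number of iterations.

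General lower bounds do not answer this question. Bounds for over-the-air optimization [8] count channel uses without restricting the number of rounds. Bounds on rounds [9, 10] concern local oracles, such as noisy gradients, for arbitrary convex objectives. The closest of these is the work of Duchi, Ruan and Yun [10], whose rates in dimension $d$ nearly match the sequential ones after $O(d\log\log T)$ rounds. Here the objective is a specific log-determinant, and each user may signal any function of its channel. This resembles the statistical query model, for which Dagan and Feldman [11] proved one-round lower bounds for convex optimization and asked about several rounds.

In this paper, we show that no bounded number of broadcasts gives the optimal rate uniformly in the number of users, once the receiver has $m\ge3$ antennas. For Gaussian signaling with bounded total signal-to-noise ratio (SNR) and $T$ samples, the optimal worst-case gap to capacity is of order $1/T$. For large $T$, attaining it requires $(m-2)\log\log T$ broadcasts, and about $(12m\nu+2)\log\log T$ suffice when users have at most $\nu$ antennas. For bounded $\nu$ the count is thus linear in $m$, although the matrix being learned has $m^2$ entries. The obstruction disappears for parallel channels and for $m=2$, where one broadcast suffices up to logarithmic factors.

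The use of nested scales, and the resulting form of the exponent, follow [10]. Our main addition is a way to hide each scale from all signaling rules by perturbing the population of users. It rests on the near-orthogonality of oscillating ridge functions, which is familiar from ridgelet analysis [12].

## 2 System model

We consider the Gaussian multiple access channel
$$y=\sum\nolimits_{k=1}^K H_kx_k+z,\qquad z\sim\mathcal{CN}(0,I_m).$$
Transmit powers are absorbed into the static matrices $H_k$, so the covariance of $x_k$ satisfies $Q_k\succeq0$ and $\operatorname{tr}Q_k\le1$. The received covariance, sum rate and sum capacity are
$$W(Q)=I+\sum\nolimits_kH_kQ_kH_k^\dagger,\qquad \Phi(Q)=\log\det W(Q),\qquad \Phi^*=\max_Q\Phi(Q).$$

Fix $2\le\nu\le m$ and $\rho\ge2$, and put $\rho_k=\|H_k\|_{\rm op}^2$. A network is *admissible* if $\operatorname{rank}H_k\le\nu$ for all $k$ and $\sum_k\rho_k\le\rho$. The set of feasible matrices $H_kQ_kH_k^\dagger$ depends only on $H_kH_k^\dagger$, so we may take $H_k$ to be $m\times\nu$. Throughout, $\|\cdot\|$ is the Frobenius norm and logarithms are natural. Constants $c,C>0$ depend only on $m$ and $\rho$, and never on $K$, $T$ or $R$.

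A *$(T,R)$-protocol* divides $T$ channel uses into $R$ frames of predetermined, possibly zero, lengths. After each frame the receiver broadcasts all its samples. At each channel use, every user sends a fresh, independent, centered circular Gaussian symbol. Its covariance may be any feasible measurable function of the time, the user's index and channel, the earlier broadcasts, and a shared random seed. After the last broadcast the users choose a final profile $Q$ in the same way, and the *gap* is $\Phi^*-\Phi(Q)$. For instance, $R$ iterations of the algorithm of [4] with $M$ samples each form an $(RM,R)$-protocol.

Let $\varepsilon(T,R)$ be the infimum of all $\varepsilon$ such that, for every $K$, some $(T,R)$-protocol has gap at most $\varepsilon$ with probability at least $2/3$ on each admissible $K$-user network.

We will use the standard dual of the sum rate problem [2]. For a *price* $P\succ0$, define
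$$\Psi(P)=\max_{Q}\operatorname{tr}[PW(Q)]-\log\det P-m,$$
with $\Psi=+\infty$ on other Hermitian matrices. The *slack* of a profile is
$$S(Q;P)=\max_{Q'}\operatorname{tr}[PW(Q')]-\operatorname{tr}[PW(Q)].$$
It vanishes when each user beamforms along a top eigenvector of $H_k^\dagger PH_k$. Directly from the definitions,
$$\Psi(P)-\Phi(Q)=S(Q;P)+D(W(Q)\,\|\,P^{-1}),\tag{1}$$
where $D(A\|B)=\operatorname{tr}(B^{-1}A)-m-\log\det(B^{-1}A)$ is the Kullback–Leibler divergence of $\mathcal{CN}(0,A)$ from $\mathcal{CN}(0,B)$. By Taylor's formula, $D(A\|B)$ is comparable to $\|A-B\|^2$ on compact sets of positive-definite matrices, and
$$D(A\|B)\le\tfrac12\|A-B\|^2\qquad\text{if }A,B\succeq I.\tag{2}$$

Both terms on the right of (1) vanish at an optimal $Q^*$ and $P=W(Q^*)^{-1}$, so $\min\Psi=\Phi^*$. The same duality holds when the set of feasible matrices $W$ is replaced by a compact convex subset.

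## 3 The limits of learning with few broadcasts

Our main result applies to every protocol.

**Theorem 1.** *Let $m\ge3$ and $\beta=(m-2)/(m-1)$. There are $c,C>0$ such that, for all $T,R\ge1$, all $K\ge CT$ and every $(T,R)$-protocol, some admissible network of $K$ two-antenna users satisfies*
$$\Phi^*-\Phi(Q)\ge c\,T^{-1+\beta^R}$$
*with probability at least $3/4$. In particular, $\varepsilon(T,R)\ge cT^{-1+\beta^R}$.*

*Remark.* Since $1-\beta^R\le R/(m-1)$, a small gap $\varepsilon$ requires $T\ge(c/\varepsilon)^{(m-1)/R}$ samples. With five receive antennas, as in the simulations of [4], one iteration cannot guarantee a rate better than $T^{-1/4}$. Adaptively chosen broadcast times can be simulated with $R$ frames of length $T$, so they obey the theorem with $RT$ in place of $T$.

To construct the networks, put $n=m-1$ and $p=2n-2$, so that $\beta=p/(p+2)$. Let $b_0=\sqrt{1+2/n}$. A *type* $\theta=(u,b)$ consists of a unit vector $u\in\mathbb C^n$ and a number $b\in[0,b_0]$, and its channel is
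$$H(\theta)=\sqrt{b_0/K}\begin{pmatrix}u&0\\0&\sqrt b\end{pmatrix}.$$
Any $K$ such users have total SNR at most $b_0^2\le2$. We write $X[u]=u^\dagger Xu$. Integrals over types are taken with respect to $du\,db$, where $du$ is the uniform probability on the sphere.

At a price proportional to $\operatorname{diag}(X,1)$, the following *threshold rule* has zero slack: use the first antenna if $b<X[u]$, and the second otherwise. If types have density $w/b_0$, this rule has mean received covariance $\operatorname{diag}(U_w(X),v_w(X))$, where
$$U_w(X)=I+\iint_{b<X[u]}uu^\dagger\,w,\qquad v_w(X)=1+\iint_{b\ge X[u]}b\,w.$$
The inverse of this covariance is proportional to the price exactly when
$$\Gamma_w(X):=U_w(X)-v_w(X)X^{-1}=0.$$
The choice of $b_0$ gives $\Gamma_1(I)=0$.

We will move this equilibrium by random steps. Let $Z_0,\dots,Z_R$ be independent Hermitian $n\times n$ matrices with a fixed $C^\infty$ density supported in the unit ball. For constants $a,a_1>0$ and $0\le r\le R$, set
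$$\delta_r=a\,2^{-n(R-r)}\,T^{-(1-\beta^r)/2},\qquad h_r=\frac{2^{R-r}\delta_r}{a_1},\qquad X_r=I+\sum_{s\le r}\delta_sZ_s.$$
Since $2n=p+2$ and $p(1-\beta)/2=\beta$, these scales satisfy
$$\delta_r^2\,(h_r/\delta_{r-1})^p=(2^n/a_1)^p\,4^{r-R}\,a^2/T\qquad(1\le r\le R).\tag{3}$$
Finally, fix an even $C^\infty$ function $\chi$ supported in $[-1,1]$ with $\chi^{(p)}(0)=-1$. Then $\varphi=\chi^{(p+1)}$ is odd and $\int_0^1\varphi=1$.

The proof uses two propositions, both established in Appendix A. The first shows that each step can be produced by a thin ripple in the density of types.

**Proposition 2.** *There is a constant $a_1>0$ such that the following holds whenever $a$ is below a sufficiently small constant. There are Hermitian matrices $A_r$, depending only on $Z_0,\dots,Z_r$, with $\|A_r\|\le C\delta_r/h_r$, such that*
$$\xi_r(u,b)=A_r[u]\,\varphi\Big(\frac{b-X_r[u]}{h_r}\Big),\qquad w_r=1+\sum_{s\le r}\xi_s$$
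*satisfy $\frac12\le w_r\le\frac32$, $\iint w_r=b_0$ and $\Gamma_{w_r}(X_r)=0$. The constant $C$ does not depend on $a$.*

The second shows that a ripple is hard to measure before its center is known.

**Proposition 3.** *Let $Z$ be distributed as $Z_0$. For every measurable real $f$ with $|f|\le1$, every Hermitian $X$ and all $\delta,h>0$,*
$$\mathbb E\,\Big|\iint f(u,b)\,\varphi\Big(\frac{b-(X+\delta Z)[u]}{h}\Big)\Big|^2\le Ch^2(h/\delta)^p.$$

*Proof of Theorem 1.* Draw $Z_0,\dots,Z_R$, and then draw the types $\theta_1,\dots,\theta_K$ independently with density $w_R/b_0$. It suffices to prove the claim for this random network.

*Step 1: a reference experiment.* Given the seed and the broadcasts before time $t$, let $(b_0/K)B_{k,t}(\theta)$ be the received covariance that user $k$ would produce if its type were $\theta$. Then $\|B_{k,t}\|\le2$, and the sample at time $t$ has covariance
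$$W_t=I+\frac{b_0}{K}\sum\nolimits_kB_{k,t}(\theta_k).$$
In the *reference experiment*, the network and seed are drawn in the same way, but a sample in frame $j$ is drawn with covariance
$$\widetilde W_t=I+\iint B_t\,w_{j-1},\qquad B_t=\frac1K\sum\nolimits_kB_{k,t}.$$
All probabilities and expectations below refer to this experiment. It has two useful properties:

- Given the $Z_r$, the types are independent of the seed and the samples.
- The seed, the samples of frames $1,\dots,j$ and $Z_0,\dots,Z_{j-1}$ are jointly independent of $Z_j,\dots,Z_R$.

*Step 2: the two experiments are close.* For $t$ in frame $j$,
$$W_t-\widetilde W_t=\Big(W_t-I-\iint B_tw_R\Big)+\sum_{r=j}^R\iint B_t\,\xi_r.$$
The first term is a centered average of $K$ conditionally independent bounded matrices, so its mean square is at most $C/K$.

For the term indexed by $r$, expand $A_r$ and $B_t$ in fixed orthonormal bases of Hermitian matrices. Its norm is then at most $C\delta_r/h_r$ times a sum of boundedly many quantities
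$$\Big|\iint f(u,b)\,\varphi\big((b-X_r[u])/h_r\big)\Big|,$$
where $|f|\le1$ and $f$ is determined by $B_t$. Condition on $B_t$ and on all $Z_s$ with $s\ne r-1$. Since $r-1\ge j-1$, the matrix $Z_{r-1}$ keeps its law. Proposition 3 with $\delta=\delta_{r-1}$, together with (3), bounds the root mean square of this term by $Ca2^{r-R}/\sqrt T$. Summing over $r$ gives
$$\mathbb E\|W_t-\widetilde W_t\|^2\le C(1/K+a^2/T),$$
with $C$ independent of $a$.

By the chain rule and (2), the divergence of the reference experiment from the true one is at most $C(T/K+a^2)$. Fix $a$ small and take $K/T$ large. By Pinsker's inequality, the total variation distance is at most $1/10$.

*Step 3: the gap in the reference experiment.* Write $X=X_R$, $\delta=\delta_R$, $v=v_{w_R}(X)\le3$ and $P=\operatorname{diag}(X,1)/v$. Let $Q^X$ be the profile given by the threshold rule. By Proposition 2, $W(Q^X)$ has conditional mean $P^{-1}\succeq I$, so
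$$\mathbb E\|W(Q^X)-P^{-1}\|^2\le C/K.\tag{4}$$

Let $\pi_k(\theta)$ be the power that user $k$ would finally put on its first antenna if its type were $\theta$. Define
$$\lambda(\pi;t,b)=\max(t,b)-\pi t-(1-\pi)b\ge0.$$
Applying (1) to $Q$ and to $Q^X$, and then (2), yields
$$\Phi^*-\Phi(Q)\ge\frac1{3K}\sum\nolimits_k\lambda\big(\pi_k(\theta_k);X[u_k],b_k\big)-\frac12\|W(Q^X)-P^{-1}\|^2.\tag{5}$$

The functions $\pi_k$ and the matrix $X_{R-1}$ are jointly independent of $Z_R$. For $\|Y-X_{R-1}\|\le\delta$, put
$$\Lambda(Y)=\frac1K\sum\nolimits_k\iint\min\{\delta,\lambda(\pi_k(u,b);Y[u],b)\}.$$
If $t<b<t'\le t+2\delta$, then
$$\lambda(\pi;t,b)+\lambda(\pi;t',b)=\pi(b-t)+(1-\pi)(t'-b)\ge\min(b-t,t'-b).$$
The last quantity is at most $\delta$, so the inequality survives truncation at $\delta$. Integrating, we obtain
$$\Lambda(Y)+\Lambda(Y')\ge\frac14\int\big((Y-Y')[u]\big)^2du\ge\frac{\|Y-Y'\|^2}{4n(n+1)}.$$
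Thus the values of $Z_R$ for which $\Lambda(X)\le c_0\delta^2$ form a set of diameter at most $C\sqrt{c_0}$. For a small constant $c_0$, this set has probability at most $1/20$.

Outside this event, condition on everything but the types. The average of the $K$ losses in (5), each truncated at $\delta$, has mean at least $c_0\delta^2/(2b_0)$ and variance at most $\delta^2/K$. Moreover, $K\delta^2\ge a^2K/T$ is as large as we wish. Chebyshev's inequality for this average and Markov's inequality for (4) show that (5) is at least $c\delta^2$, except with further probability $1/10$.

By Step 2, the true experiment has gap at least $c\delta^2=ca^2T^{-1+\beta^R}$ with probability at least $17/20-1/10=3/4$. □

## 4 Achievable rates

### 4.1 General channels

The form of the exponent in Theorem 1 can be attained.

**Theorem 4.** *Let $q=12m\nu+2$ and $\gamma=1-1/q$. For all $T,R\ge1$,*
$$\varepsilon(T,R)\le C\,T^{-1+\gamma^{\max\{1,R-1\}}}.$$
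*The protocol uses neither the number of users nor their indices.*

The basic operation is an *energy measurement*. Suppose each user holds a number $f_k\in[0,1]$ and sends power $f_k$ along its strongest direction. Then $\|y\|^2-m$ has mean $\sum_k\rho_kf_k$ and bounded variance. Hence $T'$ channel uses estimate this sum with root mean square error $C/\sqrt{T'}$.

The protocol tracks the convex sets $\mathcal L(\ell)=\{P:\Psi(P)\le\Phi^*+\ell\}$ by ellipsoids, a device that goes back to [13]. Let $d=m^2$, and let $\mathbb B_t$ be the closed centered ball of radius $t$ in $\mathbb R^d$. A *chart* is an affine bijection $x\mapsto P(x)$ from $\mathbb R^d$ to the Hermitian matrices, and we identify $x$ with $P(x)$. A chart is *$\ell$-round* if
$$\mathbb B_1\subseteq\mathcal L(\ell)\subseteq\mathbb B_\kappa,$$
where the constant $\kappa$ is chosen as follows.

Fix a constant $\ell_0$ such that $\mathcal L(\ell_0)$ contains $\{\|P-I\|\le1/2\}$ for every admissible network. By (1), $\Psi(P)-\Phi^*\ge D(W(Q^*)\|P^{-1})$. So $\mathcal L(\ell_0)$ lies in a fixed compact set of positive-definite matrices, and
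$$\operatorname{diam}\mathcal L(\ell)\le C\sqrt\ell\qquad(\ell\le\ell_0)\tag{6}$$
in Frobenius norm. We can therefore fix $\kappa\ge20d$ and one chart that is $\ell_0$-round for all admissible networks.

The next two results, proved in Appendix B, refine a chart and convert it into covariances.

**Proposition 5.** *There is a constant $C_1\ge\ell_0$ with the following property. Let $\ell\le\ell_0$, $0<\eta\le1/C_1$ and $0<\alpha<1$. Given an $\ell$-round chart, one frame of at least $C_1\eta^{-q}/(\alpha^2\ell)$ channel uses produces a $(C_1\eta\ell)$-round chart with probability at least $1-\alpha$.*

**Proposition 6.** *Given an $\ell$-round chart with $\ell\le\ell_0$, one frame of $T'$ channel uses produces a profile with gap at most $C(\ell+1/T')$ with probability at least $7/8$.*

*Proof of Theorem 4.* The gap is always bounded, so we may assume that $T$ is large.

Suppose first that $R\ge2$. For $1\le j<R$, give frame $j$ the length $\lfloor\alpha_jT\rfloor$, where $\alpha_j=2^{j-R}/8$, and set
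$$\eta_j=\Big(\frac{2C_1}{\alpha_j^3\ell_{j-1}T}\Big)^{1/q},\qquad \ell_j=\min\{1,C_1\eta_j\}\,\ell_{j-1}.$$
If $\eta_j\le1/C_1$, then $\alpha_jT/2=C_1\eta_j^{-q}/(\alpha_j^2\ell_{j-1})\ge1$, so Proposition 5 applies. Otherwise we keep the current chart. With probability at least $7/8$, the last chart is $\ell_{R-1}$-round. Furthermore,
$$\log(\ell_jT)\le\gamma\log(\ell_{j-1}T)+C(R-j).$$
Since $\sum_i i\gamma^{i-1}<\infty$, it follows that $\ell_{R-1}\le CT^{-1+\gamma^{R-1}}$. Applying Proposition 6 to the remaining channel uses proves the claim.

For $R=1$, let $\eta=T^{-1/q}$. Partition the normalized channels $H/\|H\|_{\rm op}$ into $N\le C\eta^{-2m\nu}$ cells of diameter at most $\eta$, with representatives $G_i$. Measure the total SNR of each cell with $\lfloor T/N\rfloor$ channel uses, obtaining estimates $\hat\mu_i\ge0$. The sum of the errors has expectation at most $C\sqrt{N^3/T}\le C\eta$.

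Users in cell $i$ then adopt $Q_i$, where the $Q_i$ maximize $\log\det(I+\sum_i\hat\mu_iG_iQ_iG_i^\dagger)$. After quantization, replacing the covariances within a cell by their SNR-weighted average leaves $W$ unchanged. Since $\log\det$ is Lipschitz on $\{W\succeq I\}$, the expected gap is at most $C\eta$, and Markov's inequality concludes. □

### 4.2 Parallel channels and two receive antennas

Theorem 1 uses both a third receive antenna and non-diagonal channels. Neither can be dispensed with.

**Theorem 7.** *Suppose that $\sum_k\rho_k\le\rho$, and that either $m=2$ or all the $H_k$ are diagonal. For $T\ge3$, there is a $(T,1)$-protocol whose gap is at most $C(\log T)^C/T$ with probability at least $2/3$, for any number of users.*

The proof, in Appendix C, combines random-sign sketches [14] with dyadic range queries [15] in the diagonal case, and with multipole expansions [16] for $m=2$.

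## 5 Iterations and delays

Theorems 1 and 4 show that the best worst-case rate with unrestricted feedback is $\Theta(1/T)$. They also bound the number of iterations it takes.

**Corollary 8.** *Fix $m\ge3$, $\nu$, $\rho$ and $A\ge0$. For all sufficiently large $T$:*

1. *If $R\le(m-2)\log\log T$, then $\varepsilon(T,R)>(\log T)^A/T$.*
2. *If $R\ge1+(12m\nu+2)\log\log T$, then $\varepsilon(T,R)\le C/T$.*

*Proof.* In the first case, $\beta^R\ge(\log T)^{-s}$ with $s=(m-2)\log(1/\beta)<1$. Hence $T^{\beta^R}\ge\exp((\log T)^{1-s})$, which outgrows every power of $\log T$. In the second case, $\gamma^{R-1}\le1/\log T$. □

Suppose now that samples are broadcast continually but with delay $\Delta$. The covariance used at time $t$ may depend on the samples up to time $t-\Delta$, and the final profile may depend on all $T$ samples. Such a scheme is a $(T,\lceil T/\Delta\rceil)$-protocol. Conversely, if $R\Delta\le T/2$, it can run any $(\lfloor T/2\rfloor,R)$-protocol by waiting after each frame.

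For $m\ge3$, bounded $\nu$ and large $T$, the longest delay compatible with the rate $1/T$ is therefore
$$\Delta=\Theta\Big(\frac{T}{m\log\log T}\Big).$$
This describes how far the bounded-delay assumption of [4] can be relaxed, by any method in our model, at no cost in the rate.

## 6 Conclusions

With three or more receive antennas and arbitrarily many users, any fixed number of broadcasts loses a power of $T$ relative to unrestricted feedback. For users with a bounded number of antennas, the lost exponent is $e^{-\Theta(R/m)}$. This is a worst-case statement about networks whose size is at least proportional to the training length, so it does not contradict the simulations of [4] on random channels.

Our two bounds on the number of broadcasts differ by a factor $O(\nu)$, and we do not know whether any dependence on $\nu$ is necessary. The achievability results assume synchronized users who know their own channels exactly and may lower their power during training. We make no claim about their computational cost.

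## A Appendix: The hard networks

*Proof of Proposition 2.* Let $\|X-I\|\le a_0$ and $h\le a_0$ for a small constant $a_0$. Then $[X[u]-h,X[u]+h]\subset(0,b_0)$ for all $u$. For $\xi=A[u]\varphi((b-X[u])/h)$, integration over $b$ gives $\iint\xi=0$ and
$$\Gamma_{w+\xi}(X)-\Gamma_w(X)=-h\int A[u]\Big(uu^\dagger+(X[u]+h\varphi_1)X^{-1}\Big)du,\tag{7}$$
where $\varphi_1=\int_0^1s\varphi(s)\,ds$. At $X=I$ and $h=0$, the integral equals
$$\frac{A+(\operatorname{tr}A)I}{n(n+1)}+\frac{\operatorname{tr}A}{n}I,$$
which is an invertible linear function of $A$. For small $a_0$, it remains invertible with uniformly bounded inverse.

If $0\le w\le2$, then $\Gamma_w$ is $C$-Lipschitz on $\{\|X-I\|\le a_0\}$. Indeed, moving from $X$ to $X'$ changes the threshold rule on a set of types of measure at most $\|X-X'\|$.

We now use induction, starting from $w_{-1}=1$ and $X_{-1}=I$. Since $\Gamma_{w_{r-1}}(X_{r-1})=0$, we have $\|\Gamma_{w_{r-1}}(X_r)\|\le C\delta_r$. By (7), this residual is canceled by a unique $A_r$, and
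$$\|A_r\|\le C\delta_r/h_r=Ca_12^{r-R}.$$
Here $C$ depends on neither $a$ nor $a_1$. A small $a_1$ thus ensures $\sum_r\sup|\xi_r|\le1/2$. Finally, $\|X_r-I\|\le2a$ and $h_r\le a/a_1$, and both are at most $a_0$ when $a$ is small. □

*Proof of Proposition 3.* Define
$$g_u(t)=\int f(u,b)\,\varphi\Big(\frac{b-t}h\Big)db,\qquad G_u(t)=(-h)^{p+1}\int f(u,b)\,\chi\Big(\frac{b-t}h\Big)db.$$
Then $g_u=G_u^{(p+1)}$, $|g_u|\le Ch$ and $|G_u|\le Ch^{p+2}$. With $Y=X+\delta Z$, the quantity to be bounded is
$$\iint\mathbb E\big[g_u(Y[u])\,g_{u'}(Y[u'])\big]\,du\,du'.$$

Put $\vartheta=(1-|u^\dagger u'|^4)^{1/2}$. Let $E$ be the normalized component of $u'u'^\dagger$ orthogonal to $uu^\dagger$, so that $E[u]=0$ and $E[u']=\vartheta$. Writing $\partial_E$ for differentiation in $Z$ along $E$, we have
$$g_u(Y[u])\,g_{u'}(Y[u'])=(\delta\vartheta)^{-p-1}\,\partial_E^{\,p+1}\big[g_u(Y[u])\,G_{u'}(Y[u'])\big].$$
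Integrate by parts against the density of $Z$. Together with the trivial bound, this shows that the expectation has absolute value at most
$$Ch^2\min\{1,(h/(\delta\vartheta))^{p+1}\}.$$

For independent uniform $u,u'$ and $0\le s\le1$, we have $\mathbb P(1-|u^\dagger u'|^2\le s^2)=s^{2n-2}$. Hence $\mathbb P(\vartheta\le s)\le s^p$ for all $s>0$. The mean of the minimum above is therefore at most
$$(h/\delta)^p\int_0^1t^{-p/(p+1)}dt=(p+1)(h/\delta)^p.\qquad\square$$

## B Refining charts and recovering covariances

Fix an $\ell$-round chart and put $P_0=P(0)$. By (6), $\|P(x)-P_0\|\le C\sqrt\ell\,|x|$. Each user rotates its transmit basis so that $e_1$ is a top eigenvector of $H_k^\dagger P_0H_k$. Let $W_0$ be the received covariance when all users beamform along $e_1$, and set
$$M_k(x)=H_k^\dagger P(x)H_k-\big(e_1^\dagger H_k^\dagger P(x)H_ke_1\big)I,\qquad f_k(x)=\lambda_{\max}(M_k(x)).$$
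With $F=\sum_kf_k$, we have
$$\psi(x):=\Psi(P(x))-\Psi(P_0)=\langle g,x\rangle+F(x)+\omega(x),\tag{8}$$
where $\langle g,x\rangle=\operatorname{tr}[(W_0-P_0^{-1})(P(x)-P_0)]$ and $\omega(x)=D(P(x)\|P_0)$. We take $\omega(x)=+\infty$ unless $P(x)\succ0$.

The functions $f_k$ and $\omega$ are convex and nonnegative, and they vanish at $0$. Since $\psi\le\ell$ on $\mathbb B_1$,
$$|g|\le\ell,\qquad F\le2\ell\ \text{ on }\mathbb B_1.\tag{9}$$

We use two published facts:

- **Covering bound** [17, Chap. 5]. Consider a semialgebraic family of sets of dimension at most $p$. The intersection of any member with a ball of radius $t$ can be covered by $C'(t/s)^p$ balls of radius $s\le t$, where $C'$ depends only on the family.
- **John's theorem** [18]. Every convex body in $\mathbb R^d$ lies between $z+\mathcal E$ and $z+d\mathcal E$, for some point $z$ and centered ellipsoid $\mathcal E$.

*Proof of Proposition 5.* We cut each $f_k$ into horizontal layers and group the layers into few classes.

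*Step 1: the layers.* On $\mathbb B_\kappa$ we have $f_k\le s_k^+:=C_0\rho_k\sqrt\ell$, for a suitable constant $C_0$. Let $s_k^-=\max_{\mathbb B_\eta}f_k$. The ball $\mathbb B_\eta$ lies in the convex hull of the points $\pm\eta\sqrt d\,e_i$, and $\eta\sqrt d\le1$ when $C_1$ is large. Convexity and (9) give
$$\sum\nolimits_ks_k^-\le\eta\sqrt d\sum\nolimits_{i,\pm}F(\pm e_i)\le C\eta\ell.\tag{10}$$

For $s\in(s_k^-,s_k^+]$, define the linear map
$$L_{k,s}(x)=(sI-M_k(0))^{-1/2}\,(M_k(x)-M_k(0))\,(sI-M_k(0))^{-1/2}.$$
It is well defined because $M_k(0)\preceq0$. By congruence,
$$f_k(x)>s\iff\lambda_{\max}(L_{k,s}(x))>1.\tag{11}$$
Applying this to $\pm x\in\mathbb B_\eta$ shows that $\|L_{k,s}(x)\|_{\rm op}\le|x|/\eta$ for all $x$.

*Step 2: the classes.* The map $L_{k,s}$ is a fixed semialgebraic function of the chart and of $H_k/\sqrt s\in\mathbb C^{m\times\nu}$. For each chart, it therefore ranges over a set of dimension at most $2m\nu$, and these sets form a semialgebraic family. The covering bound provides linear maps $L_1,\dots,L_N$, determined by the chart and $\eta$, with $N\le C\eta^{-4m\nu}$, such that each layer $(k,s)$ can be assigned an index $i$ satisfying
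$$\|L_{k,s}(x)-L_i(x)\|_{\rm op}\le\eta\quad\text{on }\mathbb B_\kappa.$$

Let $\mu_{ki}$ be the Lebesgue measure of the layers of user $k$ assigned to $i$. Put $\mu_i=\sum_k\mu_{ki}$ and
$$\widetilde F(x)=\sum\nolimits_i\mu_i\,\mathbb 1\{\lambda_{\max}(L_i(x))>1\}.$$
Integrating (11) over $s$ and using (10), we get
$$F\Big(\frac x{1+\eta}\Big)-C\eta\ell\le\widetilde F(x)\le F\Big(\frac x{1-\eta}\Big)\qquad(x\in\mathbb B_\kappa).\tag{12}$$

*Step 3: the measurements.* Let $T'$ be the frame length. Divide half of the frame equally among $N$ energy measurements, with powers $\mu_{ki}/s_k^+$ in the $i$th. Use the other half to estimate $W_0$ by a sample covariance. The resulting estimates satisfy
$$\mathbb E\Big[\sum\nolimits_i|\hat\mu_i-\mu_i|+\kappa|\hat g-g|\Big]\le C\sqrt{\ell N^3/T'}\le\alpha\eta\ell,$$
because $q=12m\nu+2$ and $C_1$ is large. With probability at least $1-\alpha$, the bracket is at most $\eta\ell$. We work on this event.

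Let $\hat\psi$ be the right side of (8) with $\hat g$ in place of $g$ and the estimate of $\widetilde F$ in place of $F$. The known function $\omega$ is nondecreasing along rays from $0$. Thus (9) and (12) imply, with $\tau=C_1\eta\ell/5$,
$$\psi\Big(\frac x{1+\eta}\Big)-\tau\le\hat\psi(x)\le\psi\Big(\frac x{1-\eta}\Big)+\tau\qquad(x\in\mathbb B_\kappa).\tag{13}$$

*Step 4: the new chart.* By (13), $\inf_{\mathbb B_\kappa}\hat\psi$ is within $\tau$ of $\min\psi$. Let $\mathcal A$ be the closed convex hull of
$$\big\{x/(1+\eta):x\in\mathbb B_\kappa,\ \hat\psi(x)\le\inf\nolimits_{\mathbb B_\kappa}\hat\psi+3\tau\big\}.$$
Since $\mathcal L(\tau)\subseteq\mathbb B_\kappa$, (13) gives
$$\tfrac{1-\eta}{1+\eta}\,\mathcal L(\tau)\subseteq\mathcal A\subseteq\mathcal L(5\tau).$$

Choose $z$ and $\mathcal E$ for $\mathcal A$ by John's theorem. Then $z+\mathcal E\subseteq\mathcal L(5\tau)$. By convexity, shrinking $\mathcal L(5\tau)$ by a factor $5$ toward the minimizer of $\Psi$ puts it inside $\mathcal L(\tau)$. As $\eta\le1/3$, we obtain
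$$\mathcal L(5\tau)-z\subseteq5(\mathcal L(\tau)-\mathcal L(\tau))\subseteq10(\mathcal A-\mathcal A)\subseteq20d\,\mathcal E.$$
A chart whose unit ball is $z+\mathcal E$ is therefore $5\tau$-round. □

*Proof of Proposition 6.* We may assume that $T'$ is large. Let $\mathcal N$ consist of $0$ and a fixed finite $\frac12$-net of the sphere $|x|=2\kappa$. For $x\in\mathcal N$, let $W_x$ be the received covariance when each user beamforms at full power along a top eigenvector of $H_k^\dagger P(x)H_k$. For a probability vector $\lambda$ on $\mathcal N$, the users can realize $W_\lambda=\sum_x\lambda_xW_x$ by mixing their covariances.

We first show that a good mixture exists. Let $\Psi_{\mathcal N}\le\Psi$ be the dual function for the convex hull of the $W_x$. It agrees with $\Psi$ on $\mathcal N$. The convex set $\{\Psi_{\mathcal N}\le\Phi^*+\ell\}$ therefore contains $\mathbb B_1$ and avoids the net. If it contained a point $z$ with $|z|=4\kappa$, it would contain $z/2+\mathbb B_{1/2}$, and hence a net point. So it lies in $\mathbb B_{4\kappa}$, where
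$$\Psi_{\mathcal N}(P(x))\ge\Psi(P_0)+\langle g,x\rangle\ge\Phi^*-4\kappa\ell.$$
By duality, the function $G(\lambda)=\Psi(P_0)-\log\det W_\lambda$, which bounds the gap, has minimum at most $(4\kappa+1)\ell$.

To find such a mixture from noisy data, put
$$a_x=\operatorname{tr}[P_0(W_0-W_x)],\qquad c_x=\operatorname{tr}[(P(x)-P_0)(W_x-W_0)].$$
Then $a_x\ge0$ and $c_x-a_x=F(x)\ge0$. Also, by (9),
$$\frac{c_x}{2\kappa}-a_x=\operatorname{tr}\Big[P\Big(\frac{x}{2\kappa}\Big)(W_x-W_0)\Big]\le F\Big(\frac x{2\kappa}\Big)\le2\ell.$$
By (1), $G(\lambda)=\sum_x\lambda_xa_x+D(W_\lambda\|P_0^{-1})$. Consequently,
$$J(\lambda)=\sum\nolimits_x\lambda_xc_x+\|W_\lambda-P_0^{-1}\|^2$$
satisfies $G\le CJ$ and $J\le C(G+\ell)$.

With probability at least $7/8$, sample covariances estimate all the $W_x$ within $\zeta=C/\sqrt{T'}$. Each $c_x$ is then known within $C\sqrt\ell\,\zeta$. The plug-in estimate $\hat J$ thus satisfies
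$$\hat J\le2J+C(\ell+\zeta^2),\qquad J\le2\hat J+C(\ell+\zeta^2).$$
A minimizer of $\hat J$ has gap at most $C(\ell+\zeta^2)$. □

## C Learning with one broadcast

*Proof of Theorem 7.* We may assume that $T$ is large. Let $\mathcal W=\{V:I\preceq V\preceq(1+\rho)I\}$, restricted to diagonal matrices in the diagonal case.

*Step 1: sketches.* A *sketch* consists of a partition of the possible channels into at most $T^C$ cells and a function $f$ of the channel with values in $[0,1]$. Its *cell sums* are $\sum_{k\in i}\rho_kf(H_k)$.

At each channel use, the seed gives every cell an independent uniform sign $\sigma_i$. Users in positive cells take part in an energy measurement of $f$, and the others are silent. Then $2\sigma_i\|y\|^2$ is an unbiased estimate of the $i$th cell sum with bounded subexponential norm. By Bernstein's inequality and a union bound, one frame estimates all cell sums of $(\log T)^C$ sketches within $(\log T)^{C'}/\sqrt T$, with probability at least $2/3$. Signed functions are handled through their positive and negative parts.

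We will exhibit such a list of sketches with the following property.

(E) For every $P$ with $P^{-1}\in\mathcal W$, there is a profile $Q^P$, computed by each user from $P$ and its own channel, with $S(Q^P;P)\le C/T$. Moreover, $W(Q^P)-I$ is within $C/T$ of a combination of $(\log T)^C$ cell sums with known, bounded matrix coefficients.

*Step 2: property (E) suffices.* It provides estimates $\hat W^P$ of all the $W(Q^P)$ with error at most $\zeta=(\log T)^C/\sqrt T$. Take a finite $1/T$-net $(V_i)$ of $\mathcal W$, and put $P_i=V_i^{-1}$. Let $(\lambda_i)$ be a continuous partition of unity on $\mathcal W$, with $\lambda_i$ supported within $2/T$ of $V_i$. By Brouwer's theorem, some $V\in\mathcal W$ equals the Euclidean projection of $\sum_i\lambda_i(V)\hat W^{P_i}$ onto $\mathcal W$.

The users adopt $Q=\sum_i\lambda_i(V)Q^{P_i}$. Since $W(Q)\in\mathcal W$ and projection is nonexpansive, $\|W(Q)-V\|\le\zeta$. The slack is affine in the profile and Lipschitz in the price, so $S(Q;V^{-1})\le C/T$. By (1) and (2), the gap is at most $C/T+\zeta^2/2$.

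*Step 3: diagonal channels.* Round each gain $|(H_k)_{ii}|^2$, with error at most $\rho_k/T$, to $\rho_ke^{-a_{ki}/T}$, where $a_{ki}\in\{0,\dots,\lceil T\log T\rceil\}$. Let user $k$ put all its power on the first index maximizing $P_{ii}e^{-a_{ki}/T}$. This profile has slack at most $C/T$.

The users choosing $i$ are those whose integer vector $(a_{kj}-a_{ki})_j$ lies in a box determined by $P$ and $i$. This box is a disjoint union of $O(\log^mT)$ dyadic boxes, taken from $O(\log^mT)$ fixed dyadic partitions. Sketching $e^{-a_{ki}/T}$ on these partitions, for each $i$, gives (E).

*Step 4: two receive antennas.* Write $H_kH_k^\dagger=t_kG_k$, with $\operatorname{tr}G_k=1$ and $t_k\le2\rho_k$. The $G_k$ lie in a fixed cube in the three-dimensional affine space of Hermitian matrices of trace one. For $G$ in this space, write $P^{1/2}GP^{1/2}=sI+N$, with $N$ traceless, and let $z=(\operatorname{tr}N^2/2)^{1/2}$. When $z>0$, the zero-slack received covariance of user $k$ is $t_kB(G_k)$, where
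$$B(G)=\tfrac12(s+z)\,P^{-1/2}(I+N/z)P^{-1/2}.$$

The affine map $G\mapsto N$ vanishes only at $G_P=P^{-1}/\operatorname{tr}P^{-1}$. By compactness, it is bi-Lipschitz uniformly in $P$. On a complex ball of radius $c\|G-G_P\|$ around any $G\ne G_P$ in the cube, $z^2$ therefore changes by at most half its value. So $B$ is holomorphic and bounded by $C$ on that ball.

Subdivide the cube dyadically. Stop at a subcube when its side is at most a small constant times the distance from its center to $G_P$, or at most $1/T$. Only boundedly many cubes are subdivided at each scale, so $O(\log T)$ cubes result.

On a cube of the first kind, users adopt $t_kB(G_k)$. Rescale its coordinates to $[-1,1]^3$. By Cauchy's estimates, $B$ is within $1/T$ of a polynomial of degree $O(\log T)$ with bounded coefficients. On each remaining cube we have $z\le C/T$. Users there adopt the feasible received covariance $t_kG_k/2$, which is affine in these coordinates and has slack $t_kz$.

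Thus (E) holds if we sketch $t_k/(2\rho_k)$ times each of the $O(\log^3T)$ local monomials, on each of the $O(\log T)$ dyadic partitions. This list does not depend on $P$. □
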